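# A uniform weak law for Markov model inference using the IDM with masked last exits

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The masked estimate
3. Putting a bound on the upper expectation
4. One row at a time
5. Bounding a single row
6. Breaking the law
7. Combining the results

## 1 Introduction

Quaeghebeur [1] proved that Walley's imprecise Dirichlet model [2], or IDM, consistently estimates the transition matrix of a regular Markov model (MM) from one trajectory. His bound involves the equilibrium distribution and a mixing constant. Both are unknown, so the bound cannot tell a user whether an observation is long enough. The user has only the posterior to go on.

We ask whether that posterior can be trusted. When the IDM is confident about a hitting probability or a long-run average, is it right, whichever finite MM produced the data?

For the model of [1] the answer is no, for every prior strength $h$. There are regular MM's for which all the posteriors lie a fixed distance above a two-step transition probability, with probability tending to 1.

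The cause is the *last exit* from each state. We repair the model by *masking* these exits, which means treating their destinations as unobserved. For $h\ge1$ the masked model obeys a weak law that holds at all times simultaneously, from any initial state and with no mixing assumption.

- For lower bounds on expected total rewards, the constants are absolute. They do not depend on the MM, the number of states or the horizon.
- For long-run averages we assume a unique equilibrium distribution. The posterior level must then be divided by the number of states, and nothing else changes.
- For $h<1$ the law for total rewards is false.

The law allows a tolerance $\varepsilon$ and needs a posterior level that is polynomially smaller than the error probability. We do not prove nominal coverage of credible intervals.

For the mean of independent observations, nominal coverage was conjectured by Gaffke and proved by Vlassis and Thomas [3]; see also [4]. Inferences about an MM are nonlinear in many rows, and the sample size of each row depends on the data. The published single-trajectory guarantees that we know of bound every entry or row separately. Examples are the empirical intervals of Hsu, Kontorovich and Szepesvári [5], and the confidence sequences of Kueffner et al. [6], whose radii grow with the number of successors. Tiapkin et al. [7] use Dirichlet posteriors with logarithmically many pseudo-observations in episodic problems. Mannor et al. [8] approximate the bias caused by the nonlinearity.

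We borrow three ideas. Dropping the last observation removes the bias of inverse sampling [9]. The exits of a path can be shuffled as long as the last ones are kept [10, 11]. Reverse martingales give bounds that are uniform in time [12]. Our proof rests on two further facts: read backwards, the masked counts are sampled without replacement (Section 4), and a negative power of a posterior moment is a supermartingale under such sampling (Section 5).

### 1.1 Notation

We follow [1] where possible. The main quantities are

- the number of states $d$, the unknown transition matrix $\Theta$, and the observation $x_0x_1\cdots x_n$, with $x_0$ fixed;
- the *exits* of a state $i$, which are its successors in the observation, listed in order;
- the transition counts $n_{ij}$, and the counts $n'_{ij}$ that remain when the last exit of each state is left out;
- the prior strength $h>0$ and the prior means $\boldsymbol t_i$;
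- probability $P$ for the observation, and upper posterior probability and expectation $\overline P_n$ and $\overline E_n$.

## 2 The masked estimate

In the model of [1] the rows are independent, and row $i$ has a Dirichlet posterior with parameters $n_{ij}+ht_{ij}$. In the *masked* model these parameters are
$$n'_{ij}+(h+1)t_{ij}.$$
Rows without exits are left as they were. Upper probabilities and expectations are suprema over all $\boldsymbol t_i$. We let $\boldsymbol t_i$ range over the closed simplex, which makes no difference for continuous gambles.

An *inference* is a function $F$ of the transition matrix with values in $[0,1]$. We treat two types.

**(R) Total reward.** Fix a failure state $\partial$, a set $K\ni\partial$ of states with prescribed rows, and a starting state $y$. The prescribed row of $\partial$ stays at $\partial$. Fix rewards $r\ge0$ with $r(\partial)=0$, and weights $\omega_0\ge\omega_1\ge\dots\ge0$. Then
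$$F=\sum_{l\ge0}\omega_l\,E\,r(Y_l),$$
where $Y$ starts at $y$, follows the prescribed rows on $K$, and follows the given matrix elsewhere. We assume that $F\le1$ for every matrix.

The observation follows $\Theta$ and ignores the prescribed rows. The state $\partial$ may be one that never occurs. This type covers finite-horizon and discounted rewards. It also covers the probability of reaching a target before $\partial$, with or without a deadline: prescribe that the target leads to $\partial$.

**(A) Long-run average.** Here $F$ is the expected long-run average, starting from $x_0$, of a function $r$ with values in $[0,1]$. We assume that $\Theta$ has a unique equilibrium distribution. Replacing $r$ by $1-r$ turns lower bounds into upper bounds.

Put $D=1$ for type (R) and $D=d$ for type (A).

**Theorem 1.** *Use the masked model with $h\ge1$, and let $F$ be of type (R) or (A). For all $\varepsilon,\delta\in(0,1)$,*
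$$P\Big(\exists n\ge0:\ \overline E_n\big[(F(\Theta)+\varepsilon-F)_+^{26}\big]\le\frac{\delta^5\varepsilon^{26}}D\Big)\le\delta. \tag{1}$$
*Consequently,*
$$P\Big(\exists n\ge0:\ \overline P_n\big(F\le F(\Theta)+\varepsilon\big)\le\frac{\delta^5\varepsilon^{26}}D\Big)\le\delta. \tag{2}$$

So, except with probability $\delta$, the model never becomes this sure that $F$ exceeds its true value by $\varepsilon$. The observation may be stopped by any rule.

**Theorem 2.** *Use either the unmasked model with any $h>0$, or the masked model with $0<h<1$. There are an $\varepsilon>0$ and a sequence of regular MM's, inferences of type (R) and observation lengths $n$, along which*
$$\overline P_n\big(F\le F(\Theta)+\varepsilon\big)\to0\quad\text{in probability}.$$

In these cases no level that depends only on $\varepsilon$, $\delta$ and $h$ can make (2) true.

## 3 Putting a bound on the upper expectation

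Write $c=F(\Theta)+\varepsilon$ and $\varphi(x)=(c-x)_+^{26}$. The event in (2) can occur only if $c<1$, and then $\varphi(F)\le 1\{F\le c\}$. So (2) follows from (1).

We represent the posteriors by independent weights. In each row, give the $m$ unmasked exits $j_1,\dots,j_m$ standard exponential weights $E_1,\dots,E_m$. Add a weight $E_0$ with a gamma distribution of shape 2, and assign it to a state $o$ that is the same for all rows. Normalizing the rows gives a random transition matrix $\Theta^o$. Define
$$G=F(\Theta^\partial)\ \text{ for type (R)},\qquad G=\min_oF(\Theta^o)\ \text{ for type (A)},$$
and let $Z_n=E\varphi(G)$, where the expectation is over the weights only.

If $E_0$ has shape $h+1$ instead of 2, then $\Theta^o$ follows the masked posterior with every $\boldsymbol t_i$ concentrated on $o$. Section 5 shows that $G$ is non-increasing in each $E_0$. For type (A) we also have $\varphi(G)\le\sum_o\varphi(F(\Theta^o))$. Hence, for $h\ge1$,
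$$\overline E_n\varphi(F)\ge Z_n/D .$$

It is therefore enough to prove that, for all $T$, all $\alpha>0$ and all $c>F(\Theta)$,
$$P\big(\min_{n\le T}Z_n<\alpha\big)\le\Big(\frac{\alpha}{\varphi(F(\Theta))}\Big)^{1/5}. \tag{3}$$
Indeed, (1) follows by letting $\alpha\downarrow\delta^5\varepsilon^{26}$ and $T\to\infty$.

We can make two simplifications in (3).

- For type (R), we may assume that only finitely many $\omega_l$ are nonzero. Truncating the weights lowers $F$, and as the truncation is lifted, $Z_n$ decreases and $F(\Theta)$ increases to its value.
- We may then assume that all entries of $\Theta$ are positive. For fixed $c$, $\alpha$ and $T$, the left side of (3) is a polynomial in $\Theta$, and the right side is continuous at $\Theta$.

## 4 One row at a time

### 4.1 Reading the observation backwards

We use a form of the classical last-exit argument [10, 11].

**Lemma.** *Take a path $x_0\cdots x_n$ with $n\ge1$. Permute the exits of each state, keeping every last exit in place. Following the permuted lists from $x_0$ gives a path of length $n$ that uses all the exits and ends with $x_{n-1}x_n$.*

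*Proof.* Let $i=x_{n-1}$ and set aside the last exit of $i$. The remaining exits are those of the path $x_0\cdots x_{n-1}$. Follow them in their new order until the current list is exhausted.

Comparing arrivals with departures shows that this can happen only at $i$. The unused transitions are then balanced: at each state, as many enter as leave.

Suppose some states have unused exits; $i$ is not among them. Choose the one, $v$, that the original path leaves latest. Its last exit $w$ is unused. By balance, $w$ also has an unused exit, so $w\ne i$. But the original path must then leave $w$ after it last leaves $v$, which contradicts the choice of $v$.

So all exits are used, and the exit that was set aside completes the path. ∎

Let the *record* $R_n$ consist of the counts $n'_{ij}$, the last exits and $x_n$. Let $\mathcal G_n$ be the $\sigma$-field generated by $R_n,x_{n+1},x_{n+2},\dots$. These $\sigma$-fields decrease, because $R_n$ and $x_{n+1}$ determine $R_{n+1}$.

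All paths with a given record have the same probability. By the lemma, they correspond exactly to the orderings of the unmasked exits of each state, and they all share the state $i=x_{n-1}$. In going from time $n$ to time $n-1$, the last exit of $i$ disappears and the preceding one becomes masked. With the Markov property, this proves:

> Given $\mathcal G_n$, the state $i=x_{n-1}$ is known. The masked counts at time $n-1$ arise from those at time $n$ by deleting a uniformly chosen unmasked exit of $i$. If $i$ has no unmasked exit, they do not change.

Write $Z$ for $Z_n$, and $Z^{(k)}$ for its value after deleting the $k$-th of the $m\ge1$ unmasked exits of $i$. This deletion amounts to setting $E_k=0$. Suppose that always
$$\frac1m\sum_{k=1}^m\big(Z^{(k)}\big)^{-1/5}\le Z^{-1/5}. \tag{4}$$
Then $M_n=\min\{Z_n^{-1/5},\alpha^{-1/5}\}$ is a bounded nonnegative supermartingale as $n$ decreases. For every $T'\ge T$, the maximal inequality gives
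$$P\big(\min_{n\le T}Z_n<\alpha\big)\le\alpha^{1/5}\,E M_{T'} .$$

Since $\Theta$ has positive entries, the law of large numbers shows that, almost surely, the distribution of each $\Theta^o$ concentrates at $\Theta$. Thus $Z_{T'}\to\varphi(F(\Theta))$, and bounded convergence gives (3). So Theorem 1 is proven when (4) is.

### 4.2 What is needed of the inference

Inequality (4) says that $Z$ is at most the power mean of order $-1/5$ of the $Z^{(k)}$. This mean is a concave function. By Jensen's inequality, it suffices to prove (4) with the weights in all other rows held fixed.

Then $G$ is a function of $E_0,\dots,E_m$, homogeneous of degree zero. Write $\partial_k$ for differentiation with respect to $E_k$, and put $S=\sum_{k\ge0}E_k$.

We shall see that $G$ is a minimum of finitely many bounded rational functions, with first derivatives $O(1/S)$ and second derivatives $O(1/S^2)$. Wherever one of these functions attains the minimum, it satisfies
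$$\partial_kG\ge\partial_0G\qquad(1\le k\le m), \tag{5}$$
$$\sum_{k=0}^mE_k\,(\partial_k^2G)_+\le-2\,\partial_0G . \tag{6}$$
In particular $\partial_0G\le0$, as used in Section 3. It remains to verify (5) and (6), and to deduce (4) from them.

## 5 Bounding a single row

### 5.1 Investigating (5) and (6) for total rewards

Here $G$ is a polynomial in the ratios $E_k/S$. It is constant if $i\in K$, so let $i\notin K$. We use formal power series in $\zeta$ to keep track of time.

Consider an excursion from $i$ whose first step goes to $j_k$. Let $f_k(\zeta)$ be the generating function of its return time, which may be defective. Let $r_k(\zeta)$ generate its expected rewards, from time 1 up to and including the return. For the step to $\partial$ we have $f_0=r_0=0$. Put
$$w_k=1-f_k,\qquad W=\sum_{k\ge0}E_kw_k,\qquad V=\frac1W\sum_{k\ge0}E_kr_k .$$
By the renewal equation, $V$ generates the expected rewards at positive times, starting from $i$. The series $f_k$, $r_k$, $1/W$, $V$ and $w_k/(1-\zeta)$ all have nonnegative coefficients.

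Let $A(\zeta)$ generate the time at which $Y$ first reaches $i$. Then $G=\text{const}+\Lambda(V)$, where
$$\Lambda(U)=\sum_l\omega_l\,[\zeta^l](AU).$$
The $\omega_l$ are non-increasing. Summation by parts therefore shows that $\Lambda(U)\ge0$ whenever $U/(1-\zeta)$ has nonnegative coefficients.

Differentiation gives
$$\partial_0V=-\frac VW,\qquad \partial_kV-\partial_0V=\frac{r_k+f_kV}W,\qquad \partial_k^2V=\frac{2w_kV}{W^2}-\frac{2w_k(r_k+f_kV)}{W^2}.$$
The second identity proves (5). The third shows that $(\partial_k^2G)_+\le\Lambda(2w_kV/W^2)$ for every $k\ge0$. Multiplying by $E_k$ and summing gives $\Lambda(2V/W)=-2\partial_0G$, which proves (6).

### 5.2 Investigating (5) and (6) for long-run averages

Every row of $\Theta^o$ gives positive probability to $o$. So $\Theta^o$ has a unique equilibrium distribution $\boldsymbol\rho^o$, with average $F^o=F(\Theta^o)$. Let $g$ solve the Poisson equation $g=r-F^o+\Theta^og$.

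Let $\pi_v>0$ be the fraction of the weight in row $v$ that comes from $E_0$. Multiplying the Poisson equation by $\boldsymbol\rho^{o'}$ gives
$$F^{o'}-F^o=\big(g(o')-g(o)\big)\sum_v\rho^{o'}_v\pi_v .$$
So if $o$ attains the minimum in $G$, then $g$ is smallest at $o$.

If $i$ cannot be reached from $o$, then $F^o$ does not depend on row $i$, and (5) and (6) are trivial. Otherwise, put $j_0=o$. Let $w_k\ge1$ and $r_k$ be the expected length and reward of an excursion from $i$ whose first step goes to $j_k$. Both are finite and do not depend on row $i$. With $W=\sum_{k\ge0} E_kw_k\ge S$,
$$F^o=\frac1W\sum_{k\ge0}E_kr_k,\qquad \partial_kF^o=\frac{r_k-w_kF^o}W=\frac{r(i)-F^o+g(j_k)-g(i)}W .$$

At a minimizing $o$ this proves (5). Since $\sum_kE_k\partial_kF^o=0$, it also shows that $\partial_0F^o\le0$. Finally,
$$\partial_k^2F^o=-\frac{2w_k}W\,\partial_kF^o\le-\frac{2w_k}W\,\partial_0F^o .$$
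Multiplying by $E_k$ and summing proves (6).

### 5.3 Investigating (4)

Put $\psi=\varphi(G)$. We may assume that $Z=E\psi>0$. Let $\langle\cdot\rangle$ denote expectation after reweighting by $\psi/Z$, and put $s_k=\partial_k\psi/\psi$ where $\psi>0$. Define
$$\mu_k=\langle E_k\rangle,\qquad I_k=\langle E_ks_k^2\rangle,\qquad \Delta_k=\frac1Z\,E\big[\,|\varphi'(G)|\,E_k(\partial_k^2G)_+\big],$$
$$z_k^{-5}=Z^{(k)}/Z\quad(k\ge1),\qquad z_0^{-5}=\langle1/E_0\rangle,\qquad \gamma=\mu_0-2 .$$
The bounds on the derivatives of $G$ make all the expectations finite. In this notation, (4) reads
$$\sum_{k\ge1}(z_k-1)\le0 .$$

**A crude bound.** Let $k\ge1$. By (5), moving weight from $E_k$ to $E_0$ does not decrease $\psi$. Showing only these two arguments, for every $u\ge0$,
$$e^{-u}\int_0^\infty\psi(u,v)\,ve^{-v}dv\le\int_0^\infty\psi(0,u+v)\,(u+v)e^{-(u+v)}dv\le\int_0^\infty\psi(0,v)\,ve^{-v}dv .$$
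So the reweighted density of $E_k$ is at most $Z^{(k)}/Z$. It follows that $z_k$ is finite, and that
$$\mu_k\ge z_k^5/2 . \tag{7}$$

**Integration by parts.** Integrating against the gamma densities gives
$$\langle s_k\rangle=1-z_k^{-5}\quad(k\ge0),\qquad\langle E_ks_k\rangle=\mu_k-1\quad(k\ge1),\qquad\langle E_0s_0\rangle=\gamma .$$
By (5) and (6), $s_k\le s_0$ and $s_0\ge0$. Hence $z_k\le z_0$ and $z_0\ge1$. By homogeneity $\sum_{k\ge0}E_ks_k=0$, so
$$\sum_{k\ge1}(\mu_k-1)=-\gamma . \tag{8}$$

Put $\kappa=25/26$, so that $\varphi\varphi''=\kappa\varphi'^2$. Along a coordinate line, $\psi$ is a piecewise $C^2$ maximum of $C^2$ functions. So $\partial_k\psi$ can only jump upwards, and between jumps $\partial_k^2\psi=\kappa\psi s_k^2+\varphi'(G)\partial_k^2G$. A second integration by parts gives
$$(\mu_k-1)-(1-z_k^{-5})\ge\kappa I_k-\Delta_k\qquad(k\ge1), \tag{9}$$
$$\gamma-2(1-z_0^{-5})\ge\kappa I_0-\Delta_0 .$$
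By (6), $\sum_{k\ge0}\Delta_k\le2\langle s_0\rangle=2(1-z_0^{-5})$. Together with the last display, this yields
$$\sum_{k\ge1}\Delta_k\le\gamma-\kappa I_0 .$$
Here the shape 2 of $E_0$ exactly cancels the factor 2 in (6).

**The weight $E_0$.** Put $a=1-z_0^{-2}$, $b=z_0^3-1$ and $\beta=2a-a^2=1-z_0^{-4}$. Expanding $\langle E_0(s_0-a-b/E_0)^2\rangle\ge0$ gives
$$I_0\ge\beta\gamma+z_0^{-2}\Big[(z_0^{3/2}-z_0^{-3/2})^2-2(z_0-z_0^{-1})^2\Big].$$
The bracket is nonnegative, because $\sinh(3v/2)\ge\frac32\sinh v$ for $v\ge0$. Therefore
$$\sum_{k\ge1}\Delta_k\le(1-\kappa\beta)\gamma . \tag{10}$$

**The exits.** For $k\ge1$ put $\eta_k=5(z_k-1)-(\mu_k-1)$. We claim that
$$(1-\kappa\beta)\eta_k\le\Delta_k . \tag{11}$$
Since $1-\kappa\beta>0$, (10) and (11) give $\sum_k\eta_k\le\gamma$. By (8), this is exactly (4).

To prove (11) we drop the index $k$. We may assume that $\eta>0$, that is, $\mu<5z-4$. With (7), this forces $4/5<z<3/2$. Put
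$$q=5(z-1)-(1-z^{-5})=z^{-5}(z-1)^2Q(z),\qquad Q(z)=5z^4+4z^3+3z^2+2z+1 .$$
By (9), $\Delta\ge\eta+\kappa I-q$. So it is enough to show that
$$I+\beta\eta\ge\tfrac{26}{25}\,q . \tag{12}$$

Suppose first that $z\le1$. Then $\mu<5z-4\le z^5\le1$ and $Q(z)\le15$. By the Cauchy–Schwarz inequality,
$$I\ge\frac{(1-\mu)^2}\mu\ge\frac{25(z-1)^2}{5z-4}\ge25z^{-5}(z-1)^2\ge\tfrac53\,q ,$$
which proves (12).

Suppose now that $1<z<3/2$. Expanding $\langle E(s-1+z^{-2})^2\rangle\ge0$ gives
$$I\ge(1-z^{-4})(\mu-1)-(1-z^{-2})^2 .$$
Since $z\le z_0$, we have $\beta\ge1-z^{-4}$. Hence
$$I+\beta\eta\ge5(z-1)(1-z^{-4})-(1-z^{-2})^2=q+z^{-5}(z-1)^2(2z-1).$$
So (12) holds if $Q(z)\le25(2z-1)$. This is true at $z=1$, where $15\le25$, and at $z=3/2$, where $49.5625\le50$. By convexity of $Q$ it is true in between.

This proves (4), and with it Theorem 1. ∎

## 6 Breaking the law

Both parts of Theorem 2 use the same MM. It has a hub $y=x_0$, leaves $v_1,\dots,v_L$, a state $g$, and a failure state $\partial$ that is never entered.

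- From $y$ it moves to a uniformly chosen leaf.
- From a leaf it moves to $g$ with probability $p$, and otherwise stays.
- From $g$ and from $\partial$ it moves to $y$.

We observe $n=\lceil L(2+1/p)\rceil$ transitions and let $L\to\infty$. In the inferences, $K=\{g,\partial\}$ and $g$ is prescribed to lead to $\partial$.

Moving weight to $\partial$ can only lower $F$. So $\overline P_n(F\le c)$ is attained when every $\boldsymbol t_i$ is concentrated on $\partial$. Under this posterior, both inferences below have the form
$$F=\sum_kU_kB_k .$$
Here $U_k$ is the probability of moving from $y$ to $v_k$, and $B_k\in[0,1]$ is a function of the row of $v_k$.

Let $a_k$ be the number of sojourns at $v_k$, and $\tau_k$ their total length. Apart from a leaf with an unfinished sojourn, the posterior mean of $B_k$ is a function $\Psi(a_k,\tau_k)$. We claim that the posterior of $F$ concentrates, in probability, at
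$$F_\infty=E\big[N\,\Psi(N,\tau)\big]. \tag{13}$$
Here $N$ is Poisson with mean 1, and $\tau$ is a sum of $N$ independent geometric variables on $\{1,2,\dots\}$ with parameter $p$.

For exactly $L$ tours from the hub, $L^{-1}\sum_ka_k\Psi(a_k,\tau_k)$ has mean tending to (13). Its variance is $O(1/L)$ by the Efron–Stein inequality. The actual number of tours is $L+O_P(\sqrt L)$, and $\max_ka_k=O_P(\log L)$. So the difference in the number of tours, the unfinished tour and a masked exit of $y$ all have vanishing effect. Finally, the posterior variance of $F$ is $O_P\big((1+\max_ka_k)/L\big)$. This proves the claim.

It now suffices to make $F_\infty$ exceed $F(\Theta)$, which does not depend on $L$. We then take $\varepsilon$ to be half the difference.

### 6.1 Without masking

Let $F$ be the probability of reaching $g$ within two steps, so that $F(\Theta)=p$. Here $\Psi(a,\tau)=a/(\tau+h)$. Keeping only the term $N=1$ in (13), we find
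$$F_\infty\ge\frac pe\sum_{l\ge1}\frac{(1-p)^{l-1}}{l+h}.$$
The sum diverges as $p\downarrow0$. So for every $h$ there is a $p$ with $F_\infty\ge2p$.

### 6.2 With masking and $h<1$

Take $p=1/2$. Give each leaf reward $1/H$, and let $\omega_l=1$ for $l\le H$ and $\omega_l=0$ afterwards. Then $F(\Theta)\le2/H$.

For a leaf with $a\ge1$ finished sojourns, the masked posterior of the probability of leaving it is $\mathrm{Beta}(a+h,\tau-a)$. As $H\to\infty$, $H\Psi(a,\tau)$ increases to the posterior mean of the reciprocal of this probability, which is
$$1+\frac{\tau-a}{a+h-1}.$$
Since $E[\tau-N\mid N]=N$, monotone convergence gives
$$HF_\infty\ \uparrow\ 1+E\Big[\frac{N^2}{N+h-1};\,N\ge1\Big]>1+EN=2 .$$
So $F_\infty>F(\Theta)$ for some fixed $H$.

For each $L$, a small enough perturbation makes all transition probabilities positive, while changing $F(\Theta)$ and the law of the observation arbitrarily little. The MM's can therefore be taken regular. This proves Theorem 2. ∎

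## 7 Combining the results

### 7.1 A bound that is valid at all times

Use the masked model with $h\ge1$, and put $\delta_j=\delta/(j(j+1))$. Let $\underline F_n$ be the supremum of all $b$ for which, for some $j\ge1$,
$$\overline E_n\big[(b+2^{-j}-F)_+^{26}\big]\le\delta_j^5\,2^{-26j}/D .$$
It is computed from the posterior alone. Summing (1) over $j$ gives
$$P\big(\exists n:\ \underline F_n>F(\Theta)\big)\le\delta . \tag{14}$$

The large exponents in (1) cost only a constant factor in width. Suppose that $\Theta$ is irreducible, with equilibrium distribution $\boldsymbol\rho$, and that $F$ is $C^2$ near $\Theta$. Let $\sigma^2=\sum_i\sigma_i^2/\rho_i$, where $\sigma_i^2$ is the variance under row $i$ of the gradient of $F$ in that row. Assume that $\sigma>0$. Let $\hat\Theta_n$ be the matrix of relative frequencies of the unmasked exits. Then, almost surely,
$$\limsup_{n\to\infty}\frac{F(\hat\Theta_n)-\underline F_n}{\sigma\sqrt{\log\log n/n}}\le5 . \tag{15}$$
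The law of the iterated logarithm does not allow a constant below $\sqrt2$.

To prove (15), let $m_i$ be the number of unmasked exits of $i$, and $E_{ik}$ their weights. Apply Taylor's formula and the exponential tail bounds for sums of these weights. Uniformly in the $\boldsymbol t_i$, outside an event of posterior probability $O(n^{-14})$,
$$F=F(\hat\Theta_n)+\sum_{i,k}\frac{b_{ik}E_{ik}}{m_i}+O\Big(\frac{\log n}n\Big).$$
The $b_{ik}$ are the centred gradient values. They are bounded, $\sum_kb_{ik}=0$, and $\sum_{i,k}b_{ik}^2/m_i^2\sim\sigma^2/n$.

Choose $j$ so that $\lambda=26\cdot2^j$ is within a factor $\sqrt2$ of $\sqrt{20n\log\log n}/\sigma$. Using $(1+x/26)_+^{26}\le e^x$, we get for $b\le1$
$$2^{26j}\,\overline E_n\big[(b+2^{-j}-F)_+^{26}\big]\le\exp\Big(\lambda\big(b-F(\hat\Theta_n)\big)+(1+o(1))\frac{\lambda^2\sigma^2}{2n}\Big)+o(n^{-1/2}).$$
Also $\log(D/\delta_j^5)\sim10\log\log n$. Hence
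$$F(\hat\Theta_n)-\underline F_n\le(1+o(1))\Big(\frac{\lambda\sigma^2}{2n}+\frac{10\log\log n}\lambda\Big).$$
The right side is eventually below $4.75\,\sigma\sqrt{\log\log n/n}$, which proves (15).

### 7.2 Back to the unmasked model

Theorem 1 also limits how wrong the model of [1] can be about a hitting probability. Let $F$ be the probability of reaching $g$ before $\partial$ from $y$. Assume that under $\Theta$ one of these two states is reached almost surely.

Use the unmasked model with $h\ge1$. Let $[\ell_n,u_n]$ be intervals such that $\overline P_n(F<\ell_n)$ and $\overline P_n(F>u_n)$ are both at most $\alpha=\delta^5\varepsilon^{26}/7$. Put $w_n=u_n-\ell_n$. Then
$$P\Big(\forall n:\ \ell_n-4w_n-\varepsilon\le F(\Theta)\le u_n+4w_n+\varepsilon\Big)\ge1-2\delta . \tag{16}$$
So for such an inference a narrow interval certifies a small error, uniformly over all MM's and all times.

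To see this, give each row an exponential weight for its last exit and a gamma weight of shape $h$ for its prior. The two together form the masked weight of shape $h+1$. Sending the prior weights to $\partial$ or to $g$ gives values $F^-\le F^+$. Doing the same with the masked weights gives $G^-\le F^-$ and $G^+\ge F^+$.

The gap $G^+-G^-$ is the probability of using a masked weight before reaching $g$ or $\partial$. Split it as $\sum_i\pi_i$, according to the row in which this first happens. Then
$$F^+-F^-\ge\sum_i\pi_iC_i,$$
where $C_i\in[0,1]$ is the prior's share of the masked weight in row $i$. The $C_i$ are independent of the $\pi_i$ and have mean at least $1/2$. So, given the $\pi_i$, we have $F^+-F^-\ge(G^+-G^-)/4$ with probability at least $1/3$.

The event $F^+-F^->w_n$ has posterior probability at most $2\alpha$. Hence $G^+-G^->4w_n$ has posterior probability at most $6\alpha$, and $G^-<\ell_n-4w_n$ has posterior probability at most $7\alpha$. The masked upper probability in (2) is attained by $G^-$, so (2) gives the lower half of (16). Exchanging $g$ and $\partial$ gives the upper half.

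### 7.3 What is not proved

The exponents 5 and 26 come from the algebra of Section 5.3, and we do not claim that they are optimal. Theorem 2 concerns total rewards only. For long-run averages, we do not know whether masking is necessary, or whether the factor $d$ in the level can be removed.
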